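**Note**

Claude

*Autonomous unpublished manuscript*

# A short proof for single representative min–max–min robust selection with budgeted uncertainty

**Abstract.** At most $k$ out of $n$ representatives are short-listed, an adversary raises their costs within a continuous uncertainty budget, and the cheapest short-listed representative is paid. Brauner, Gurevsky and Kovalyov showed that, for arbitrary $k$, an optimal short list can be found in $O(n^2\log n)$ arithmetic operations and comparisons. A short self-contained proof of this theorem is given. The optimal cost is the smaller of the least cost upper bound and the minimum of a ratio of two sums. This minimum is attained at one of $n^2$ explicit sets, which are generated by sorting alone.

*Keywords:* Robust optimization; Selection problem; Min–max–min; Budgeted uncertainty; Fractional programming

## 1. Introduction

This note concerns the problem 1-Min-Max-Min of Brauner et al. [3]. The input consists of a set $N=\{1,\dots,n\}$ of *representatives*, rational numbers $\underline c_i\ge 0$ and $d_i>0$ for $i\in N$, a rational *budget* $\Gamma\ge 0$, and an integer $k\in N$. The adversary chooses a cost vector from

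$$U=\Big\{c\in\mathbb R^n \;\Big|\; \underline c_i\le c_i\le \underline c_i+d_i,\ i\in N,\ \ \sum_{i\in N}\frac{c_i-\underline c_i}{d_i}\le\Gamma\Big\}.$$

In [3], a first-stage decision is a set of at most $k$ unit vectors. We identify it with the set of positions of their ones, that is, with a member of $\mathcal S=\{S\subseteq N\mid 1\le |S|\le k\}$.

**Problem 1-Min-Max-Min:**

$$\Delta^*=\min_{S\in\mathcal S}F(S),\qquad\text{where}\quad F(S)=\max_{c\in U}\ \min_{i\in S}c_i. \tag{1}$$

A complete solution is an optimal set $S^*$, a worst cost vector $c^*$ for it, and a cheapest member of $S^*$ under $c^*$. In the application described in [3], $S$ is a short list of logistics providers, one of which is hired once the prices are known. Running time means the number of arithmetic operations and comparisons.

The main result of [3] is that the problem is solvable in $O(n^2\log n)$ time when $k$ is part of the input. Its proof has five lemmas. They describe optimal solutions and optimal adversarial policies, and justify a bisection search for the interval between intersection points of $n$ lines that contains $\Delta^*$.

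In Section 3, the same result is derived from two short lemmas. The first turns (1) into the minimization of a ratio, and the second lists $n^2$ sets that include a minimizer. The adversary's problem is never solved for a general set, no optimality test or search is used, and the only subroutine is sorting. The normalization $1\le\Gamma<k$ of [3] is not needed.

## 2. Literature review

Budgeted uncertainty is due to Bertsimas and Sim [1], and min–max–min combinatorial optimization to Buchheim and Kurtz [4]. Chassein and Goerigk [5] considered the selection problem in which each of the $k$ alternatives consists of $p$ items, and solved the case $k=2$ in $O(n^4\log n)$ time. Tan and Gao [12] recently reduced this to $O(n^3\log n)$. For $p=1$ they quote the bound of [3], and we know of no other proof of that bound.

The closest work is [3] itself. The lines $f_i$ used below, their intersection points, and the idea of selecting the highest lines all come from there. So does the ratio $R(S)$, which appears in Lemma 2(vii) of [3] as the cost of a set satisfying several side conditions. The simplification comes from using $R(S)$ as an upper bound on the cost of *every* set. The side conditions then disappear, and any feasible set can safely be tried as a candidate.

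The tools for the resulting ratio problem are classical, and no novelty is claimed for them. Replacing a ratio by a parametric linear function underlies the methods of Dinkelbach [6] and Megiddo [10]. Ratio problems with a cardinality constraint were studied by Faaland and Jacob [9] and by Eppstein and Hirschberg [8]. Rusmevichientong et al. [11] solved such a problem in assortment planning by enumerating sets of highest lines. Walking along one line at a time, as we do, is a standard way of exploring a line arrangement; see Edelsbrunner [7]. None of these results is assumed in the proof of Theorem 1.

## 3. Two properties and an $O(n^2\log n)$ time algorithm

For $i\in N$ and non-empty $S\subseteq N$, define

$$f_i(t)=\frac{t-\underline c_i}{d_i},\qquad R(S)=\frac{\Gamma+\sum_{i\in S}\underline c_i/d_i}{\sum_{i\in S}1/d_i}.$$

The function $\sum_{i\in S}f_i(t)$ is strictly increasing in $t$, and

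$$\sum_{i\in S}f_i(t)=\Gamma\quad\text{at}\quad t=R(S). \tag{2}$$

Let $R^*=\min_{S\in\mathcal S}R(S)$. Let $D_{\min}=\min_{i\in N}(\underline c_i+d_i)$, and let $i^0$ be an index attaining this minimum.

**Lemma 1.** *We have $\Delta^*=\min\{D_{\min},R^*\}$. If $D_{\min}\le R^*$, then $\{i^0\}$ is optimal. Otherwise, every minimizer of $R$ over $\mathcal S$ is optimal.*

**Proof.** Clearly, $F(\{i^0\})\le D_{\min}$. For any $S\in\mathcal S$ and $c\in U$, the budget constraint and (2) give

$$\sum_{i\in S}f_i(c_i)\le\Gamma=\sum_{i\in S}f_i(R(S)),$$

so $c_i\le R(S)$ for some $i\in S$. Hence $F(S)\le R(S)$.

It remains to show that $F(S)\ge t:=\min\{D_{\min},R^*\}$ for every $S\in\mathcal S$. Let $P=\{i\in S\mid \underline c_i<t\}$, and put $c_i=t$ for $i\in P$ and $c_i=\underline c_i$ for $i\in N\setminus P$. These costs lie in their intervals because $t\le D_{\min}$. They use the budget $\sum_{i\in P}f_i(t)$, which is zero if $P$ is empty. Otherwise $P\in\mathcal S$, so $t\le R(P)$, and the budget used is at most $\Gamma$ by (2). Thus $c\in U$ and $\min_{i\in S}c_i\ge t$. □

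We now turn to minimizing $R$. Number the representatives so that $d_1\le\dots\le d_n$, with equal deviations in non-decreasing order of $\underline c_i$. For $i<j$, define

$$t_{ij}=t_{ji}=\begin{cases}\dfrac{\underline c_id_j-\underline c_jd_i}{d_j-d_i}, & \text{if } d_i<d_j,\\[2mm] -\infty, & \text{if } d_i=d_j.\end{cases}$$

Clearing denominators shows that, for $i<j$ and any real $t$,

$$f_i(t)\ge f_j(t)\iff t_{ij}\le t. \tag{3}$$

For $j\in N$, let $L_j$ be the list of all $i\ne j$ in non-decreasing order of $t_{ij}$, with ties broken by index. To *switch* a representative means to delete it from a set if it is present, and to insert it if it is absent. For $0\le h\le n-1$, let $S_{j,h}$ be obtained from $\{j,\dots,n\}$ by switching the first $h$ members of $L_j$. Each of these $n^2$ sets is non-empty, since $j\in S_{j,h}$.

**Lemma 2.** *One of the sets $S_{j,h}$ is a minimizer of $R$ over $\mathcal S$.*

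**Proof.** Take $S\in\mathcal S$ with $R(S)=R^*$. Rank the representatives in non-increasing order of $f_i(R^*)$, with the smaller index first in a tie, and let $Q$ consist of the first $|S|$ of them. Then $Q\in\mathcal S$ and

$$\sum_{i\in Q}f_i(R^*)\ge\sum_{i\in S}f_i(R^*)=\Gamma .$$

By (2), $R(Q)\le R^*$, so $Q$ is also a minimizer.

Let $j$ be the last member of $Q$ in the ranking. By (3), a representative $i<j$ belongs to $Q$ if and only if $t_{ij}\le R^*$, and a representative $i>j$ is missing from $Q$ if and only if $t_{ij}\le R^*$. Hence $Q$ differs from $\{j,\dots,n\}$ in exactly those $i\neq j$ with $t_{ij}\le R^*$. They form an initial segment of $L_j$, so $Q=S_{j,h}$ for some $h$. □

The two lemmas lead to the following algorithm.

**Algorithm B.**

**Step 1.** Number the representatives as above, and find $D_{\min}$ and $i^0$.

**Step 2.** For each $j\in N$, form the list $L_j$ and pass through $S_{j,0},\dots,S_{j,n-1}$, one switch at a time. Maintain the size of the current set and its sums of $\underline c_i/d_i$ and of $1/d_i$. Evaluate $R(S_{j,h})$ whenever $|S_{j,h}|\le k$. Keep the smallest value $R^*$ found over all $j$, and a pair $(j^*,h^*)$ attaining it.

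**Step 3.** Put $\Delta^*=\min\{D_{\min},R^*\}$. Output $S^*=\{i^0\}$ if $D_{\min}\le R^*$, and $S^*=S_{j^*,h^*}$ otherwise. Output $c^*_i=\max\{\underline c_i,\Delta^*\}$ for $i\in S^*$ and $c^*_i=\underline c_i$ for $i\notin S^*$, together with a cheapest member of $S^*$ under $c^*$.

**Theorem 1.** *For any $k\in N$ and $\Gamma\ge0$, Algorithm B solves 1-Min-Max-Min in $O(n^2\log n)$ time.*

**Proof.** Step 2 evaluates only members of $\mathcal S$, so it finds $R^*$ by Lemma 2. By Lemma 1, the set $S^*$ is optimal and has cost $\Delta^*$. The vector $c^*$ is the one constructed for $S^*$ in the proof of Lemma 1. It belongs to $U$ and satisfies $\min_{i\in S^*}c_i^*\ge\Delta^*=F(S^*)$, so it is a worst cost vector.

For each $j$, Step 2 sorts $n-1$ numbers, computes two initial sums, and spends $O(1)$ time per switch. This is $O(n^2\log n)$ time in total. Steps 1 and 3, including the reconstruction of $S_{j^*,h^*}$, take $O(n\log n)$ time. □

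**Comment 1.** Zero deviations make sense if costs are written as $\underline c_i+d_iz_i$ with $0\le z_i\le1$ and $\sum_i z_i\le\Gamma$, as in the second formulation in [3]. A representative with $d_i=0$ has $\underline c_i\ge D_{\min}$, so it never enters the set $P$ in the proof of Lemma 1. It therefore suffices to count such representatives in $D_{\min}$ and to omit them from Step 2, with $R^*=+\infty$ if no others remain.

**Comment 2.** At the price of using stronger tools, Lemma 1 also gives the running time $O(n+k\log k)$. Eppstein and Hirschberg [8] proved that, given $n$ real values with positive weights, a subset of prescribed size with maximum weighted average can be found in $O(n)$ time. For the values $-(\underline c_i+\Gamma d_i/k)$ and weights $1/d_i$, the weighted average of a $k$-element set $S$ is $-R(S)$. Their algorithm thus minimizes $R$ over the sets of size exactly $k$.

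Now let $S$ minimize $R$ over $\mathcal S$, and let $K=\{i\in N\mid \underline c_i\le R^*\}=\{i\in N\mid f_i(R^*)\ge0\}$. This set is non-empty because $\sum_{i\in S}f_i(R^*)=\Gamma\ge0$.

- If $|K|\ge k$, extend $S$ to size $k$ by members of $K$. The sum of the $f_i(R^*)$ does not decrease, so by (2) the extended set is a minimizer.
- If $|K|<k$, then $\sum_{i\in K}f_i(R^*)\ge\sum_{i\in S}f_i(R^*)=\Gamma$, so by (2) the set $K$ is a minimizer. It is an initial segment of the sorted list of the $k$ representatives with the smallest $\underline c_i$.

That list is obtained in $O(n+k\log k)$ time by linear-time selection [2] and sorting, and its initial segments are evaluated in $O(k)$ time. The best of these segments and the set found by [8] minimizes $R$ over $\mathcal S$.

## 4. Conclusion

The $O(n^2\log n)$ bound of Brauner et al. [3] for 1-Min-Max-Min follows from the formula $\Delta^*=\min\{D_{\min},R^*\}$, one exchange argument, and a scan of $n$ sorted lists. Combined with the algorithm of [8], the formula also answers the question raised in [3] of whether the bound can be lowered.

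The proof of Lemma 1 relies on each alternative being a single representative, so that its cost can be raised without affecting the other alternatives. The case of $p\ge2$ items per alternative with variable $k$ is not addressed here.
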